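# Wide-Kernel Gaussian Regularized Least-Squares in Polylogarithmic Precision: A Smoothed Analysis in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized least-squares (RLS) with a wide Gaussian kernel and a tiny regularization parameter leads to an extremely ill-conditioned linear system. We show that it can nevertheless be solved with short floating-point words. Fix the dimension $d$, perturb $n$ arbitrary points at random by $\delta$ within the unit ball, and let $\sigma\ge1$ and $0\le\lambda\le1$. With probability at least $1-\epsilon$, our algorithm computes each entry of $G=(K+n\lambda I)^{-1}$ for the perturbed points to within $\epsilon\sqrt{G_{ii}G_{jj}}$, using
$$O\Big(\log^2\frac{n\log 2\sigma}{\delta\epsilon}\Big)$$
bits of precision. This bound does not depend on $\lambda$, and it covers interpolation. The algorithm is built from matrix products, Hadamard products and QR factorizations. It sweeps $\lambda$ downward in $O(n^{1/d}L)$ passes of $O(n^3L^{5d+2})$ operations each, where $L=\log(n\sigma/\delta\epsilon)$. One pass suffices if the leverages are bounded away from one.

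## 1 Introduction

For points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y\in\mathbb R^n$, Gaussian RLS predicts with $f(x)=\sum_ic_iK(x_i,x)$, where
$$(K+n\lambda I)c=y,\qquad K_{ij}=K(x_i,x_j)=\exp(-|x_i-x_j|^2/2\sigma^2).\tag{1}$$
The inverse $G=(K+n\lambda I)^{-1}$ also gives the fitted values and the leave-one-out errors by which $\lambda$ is chosen.

Lippert and Rifkin [17] proved that, for generic data and $\lambda=\sigma^{-(2k+1)}$, the solution tends to the least-squares polynomial of degree $k$ as $\sigma\to\infty$ (see also [3]). A sweep over $\lambda$ at one large bandwidth therefore passes through polynomial fits of successive orders. They observed that this sweep was impractical because it called for extended precision. The same difficulty arises in recent statistical work at fixed bandwidth, where $\log(1/\lambda)$ grows like a power of $n$ [8, 16].

Rounding the entries of $K$ to $b$ bits destroys its eigenvalues below about $2^{-b}$. Solving (1) from those entries thus takes about $\log(1/\lambda)$ bits, a requirement that rises to order $n^{1/d}\log(n\sigma)$ for interpolation.

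Our main result is that, in fixed dimension and for a bandwidth at least the radius of the data, $O(\log^2(n\log(2\sigma)/\delta\epsilon))$ bits suffice for every $\lambda\in[0,1]$. The guarantee is of mixed forward-backward type: we move the points at random by $\delta$, and compute $G$ for the moved points to accuracy $\epsilon$ relative to its diagonal. Nothing is assumed about the arrangement of the original points.

The method has three parts.

1. We replace the regularizer by artificial observations at complex points. RLS becomes weighted polynomial least squares, with weights of enormous range.
2. We build an orthonormal basis for that problem by repeatedly multiplying random polynomials of half the degree.3. We give each training point a slight extra regularization, proportional to its leave-one-out variance. This hardly changes $G$, but it makes every multiplication step well conditioned. The previous value of $\lambda$ supplies the variances.

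Several algorithms for nearly flat Gaussians work well in practice [9, 11, 15, 20]. They either scale out powers of $\sigma$ in a basis fixed in advance, or extrapolate from complex bandwidths. Polynomial bases can also be adapted to the points one degree at a time [4]. We know of no precision bound for these methods that is polylogarithmic in $n$ for general multivariate point sets. Our use of a random backward perturbation follows [1, 19].

## 2 Notation and definitions

Throughout, $n\ge2$, $\sigma\ge1$ and $0<\delta,\epsilon\le\frac12$. The letter $C$ denotes constants that depend only on $d$ and may change from line to line. Implied constants also depend only on $d$. We write $\odot$ for the Hadamard product and $\preceq$ for the semidefinite order. Matrix norms are spectral.

We use the standard floating-point model with $b$ bits and $u=2^{-b}$, without overflow or underflow. Arithmetic operations, square roots and exponentials have relative error $O(u)$. Inputs and random numbers are rounded to $b$ bits.

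**Definition 1.** The data are *$\delta$-perturbed* if the $x_i$ are independent, and each is uniform on its own axis-parallel cube of half-side $\delta$ contained in the unit ball. The centers of the cubes are arbitrary.

**Definition 2.** The *leave-one-out variances* are $s_i^2=1/G_{ii}$. A matrix $\hat G$ is an *$\epsilon$-inverse at $\lambda$* if $|\hat G_{ij}-G_{ij}|\le\epsilon/(s_is_j)$ for all $i,j$.

The Cauchy–Schwarz inequality gives $G\preceq n\operatorname{diag}(G_{ii})$, and hence
$$K+n\lambda I\succeq\tfrac1n\operatorname{diag}(s_i^2).\tag{2}$$

**Definition 3.** $\Pi_k$ is the space of polynomials on $\mathbb C^d$ of total degree at most $k$, and $N_k=\binom{k+d}{d}$. For $p=\sum_Ip_Iz^I$, the Bargmann norm [2] is
$$\|p\|_\sigma^2=\sum_I I!\,\sigma^{2|I|}|p_I|^2=\pi^{-d}\int_{\mathbb C^d}|p(\sigma\zeta)|^2e^{-|\zeta|^2}dV.$$

Let $g(x)=e^{-|x|^2/2\sigma^2}$. For a given degree $m$, let $\phi(z)$ be the vector of orthonormal monomials $z^I/(\sqrt{I!}\,\sigma^{|I|})$, $|I|\le m$. Let $\Phi$ have rows $g(x_i)\phi(x_i)^t$, and put $K_m=\Phi\Phi^t$. Expanding $e^{x_i\cdot x_j/\sigma^2}$ and bounding the remainder by its trace gives
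$$0\preceq K-K_m\preceq\frac{n\,\sigma^{-2m-2}}{(m+1)!}\,I.\tag{3}$$

## 3 Factoring a polynomial

A polynomial $p$ of degree $2k$ is a sum of products of polynomials of degree $k$. We need such a sum with little cancellation, meaning that the factors have size about $\sqrt{|p|}$.

We use a special case of Demailly's form [6, Theorem 2.8] of the Ohsawa–Takegoshi theorem [18].

**Extension theorem.** *Let $Y\subset\mathbb C^{2d}$ be a linear subspace of codimension $d$, and let $\varphi$ be smooth and real. Let $\psi\le0$ be a smooth function plus the logarithm of a finite sum of squared moduli of polynomials, with $\psi-2d\log\operatorname{dist}(\cdot,Y)$ locally bounded. Suppose that $\varphi+\alpha\psi$ is plurisubharmonic for $1\le\alpha\le1+\theta$, where $0<\theta\le1$. Let $dV_\psi$ be the measure on $Y$ obtained as the limit of $\mathbf 1_{\{t<\psi<t+1\}}e^{-\psi}dV$ as $t\to-\infty$. Then every holomorphic $f$ on $Y$ for which the right side below is finite has an entire extension $F$ with*
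$$\int|F|^2e^{-\varphi}dV\le C_\theta\int_Y|f|^2e^{-\varphi}dV_\psi,$$
*where $C_\theta$ does not depend on $\varphi$, $\psi$ or $f$.*

Extension from a diagonal is a device of Demailly, Ein and Lazarsfeld [7], and Finski [10] uses extension theorems to study products of sections. We choose weights that give the exact degrees and are almost invariant under dilation. This invariance is what will remove powers of $\sigma$ from our estimates.

**Lemma 1.** *Let $0\ne p\in\Pi_{2k}$ and $0<\beta\le\frac12$. There is a polynomial $F(z,z')$, of degree at most $k$ in each of $z$ and $z'$, such that $F(z,z)=p(z)$ and*
$$\int_{\mathbb C^{2d}}\frac{|F(z,z')|^2}{|p(z)|\,|p(z')|}\,\frac{dV}{(1+|z|^2+|z'|^2)^{2d+\beta}}\le\frac C{\beta^2}.\tag{4}$$

*Proof.* Write $|z\wedge z'|^2=\sum_{a<c}|z_az'_c-z_cz'_a|^2$. Set $\theta=1/(2d)$ and
$$S=1+|z|^2+|z'|^2,\qquad T=(1+|z|^2)(1+|z'|^2),\qquad U=\log(2ST^{d-1}).$$
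For $0<\tau\le1$ define
$$\begin{aligned}
\psi&=\log|z-z'|^2+(d-1)\log\big(|z-z'|^2+|z\wedge z'|^2\big)-U,\\
\chi&=(1+\theta)U+\tfrac12(\beta+\theta)\log T,\\
\varphi&=\tfrac12\log(|p(z)|^2+\tau)+\tfrac12\log(|p(z')|^2+\tau)+\chi .
\end{aligned}$$
We have $|z-z'|^2\le2S$, and Lagrange's identity gives $|z-z'|^2+|z\wedge z'|^2\le T$. Thus $\psi\le0$. It has the required singularity along $Y=\{z=z'\}$. The functions $U$, $\log T$ and $\psi+U$ are plurisubharmonic, so $\varphi+\alpha\psi$ is plurisubharmonic for $1\le\alpha\le1+\theta$. Since $S\le T\le S^2$,
$$e^\chi\le CS^{2d+\beta},\qquad e^\chi\le CT^{d+1},\qquad e^{\chi(z,z)}\ge(1+|z|^2)^{2d+\beta}.\tag{5}$$

To find $dV_\psi$, put $z'=z+\xi$. Then $e^{\psi+U}=|\xi|^2(|\xi|^2+|z\wedge\xi|^2)^{d-1}$ is homogeneous of degree $2d$ in $\xi$. Polar coordinates show that the density of $dV_\psi$ with respect to $dV(z)$ is a dimensional constant times
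$$e^{U(z,z)}\int_{|\xi|=1}(1+|z\wedge\xi|^2)^{1-d}\,d\xi.$$
For $d\ge2$, the spherical integral equals
$$C\int_0^1x^{d-2}(1+|z|^2x)^{1-d}dx\le C(1+|z|^2)^{1-d}\log(2+|z|^2),$$
where we used $x/(1+|z|^2x)\le1/(1+|z|^2)$. For $d=1$ the same bound is trivial. Also $e^{U(z,z)}\le4(1+|z|^2)^{2d-1}$. Therefore
$$\int_Y|p|^2e^{-\varphi}dV_\psi\le C\int_{\mathbb C^d}\frac{\log(2+|z|^2)}{(1+|z|^2)^{d+\beta}}dV\le\frac C{\beta^2}.$$

Let $F_\tau$ be the resulting extension of $p$. By (5), $|F_\tau|^2T^{-k-d-1}$ is integrable. Monomials are orthogonal for this weight, and $z^Iz'^{I'}$ has finite norm exactly when $|I|,|I'|\le k$. Hence $F_\tau$ has the stated degrees. As $\tau\to0$, the $F_\tau$ stay bounded in this finite-dimensional space. A subsequential limit satisfies (4), by Fatou's lemma and (5). $\square$

## 4 Computing orthogonal polynomial bases

In this section we are given nodes $z_1,\dots,z_M\in\mathbb C^d$ with weights $w_i>0$. Each node is either *inner*, with scale $\ell_i=1$, or *outer*, with scale $\ell_i=\sigma$. We want an orthonormal basis of
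$$V=\{(w_ip(z_i))_{i\le M}:p\in\Pi_m\},$$
where $m$ is a power of two. Put $\|p\|_w^2=\sum_iw_i^2|p(z_i)|^2$.

**Definition 4.** For $\Gamma\ge2$, the system is *$\Gamma$-regular* if, for every $i$, we have $|z_i|\le\Gamma\ell_i$ and
$$w_i|p(z)|\le\Gamma\|p\|_w\qquad\text{for all }p\in\Pi_m\text{ and all }z\in\mathbb C^d\text{ with }|z-z_i|\le\ell_i/\Gamma.$$

We assume regularity in this section. Then $\|\cdot\|_w$ is a norm on $\Pi_m$, so $m<N_m\le M$. For a target accuracy $0<\eta\le\frac12$, let
$$R=\frac{M\Gamma\log_2(2\sigma)}\eta,\qquad J=2\lceil d\log_2\sigma\rceil+2,\qquad\nu=J+\lceil\log_2(\Gamma M)\rceil.$$

Surround $z_i$ by $\nu^d$ *satellites* $z_i+r_i\zeta$, where $r_i=\ell_i/(4\sqrt d\,\Gamma)$ and each coordinate of $\zeta$ is a $\nu$th root of unity. A satellite has the weight and type of its parent. There are at most $R^C$ nodes in all.

For $k=1,2,4,\dots,m$ and $|j|\le J$, give a node of weight $w$ the new weight
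$$\omega^{k,j}=w^{k/m}\ \text{ if it is inner},\qquad\omega^{k,j}=2^jw^{k/m}\ \text{ if it is outer}.$$
Let $V_{k,j}$ be the space of vectors of these weighted values of $\Pi_k$ on all nodes, satellites included. Let $\|p\|_{k,j}$ be the Euclidean norm of the vector belonging to $p$. Then
$$V_{k,j'}\odot V_{k,j''}\subset V_{2k,j'+j''}.$$
The shifts $j$ are there because an odd power of $z$ does not split into two factors that grow equally between the two scales.

**Algorithm 1.** Write $\operatorname{orth}$ for the thin $Q$ factor from Householder QR.

1. For each integer $|j|\le J$, form the matrix with a row $\omega^{1,j}(1,z^t)$ for each node $z$. Divide its first column by $\max\omega^{1,j}$ and the others by $\max\ell\,\omega^{1,j}$, the maxima being over nodes. Apply $\operatorname{orth}$ to get $Q_{1,j}$.
2. For $k=1,2,4,\dots,m/2$ and each integer $|j|\le J$, set
$$Q_{2k,j}=\operatorname{orth}\sum_{\substack{j'+j''=j\\|j'|,|j''|\le J}}(Q_{k,j'}\Omega)\odot(Q_{k,j''}\Omega').\tag{6}$$
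Each term uses fresh $N_k\times N_{2k}$ matrices $\Omega,\Omega'$ with independent entries uniform on $[-1,1]$.
3. Delete the satellite rows of $Q_{m,0}$ and apply $\operatorname{orth}$.

We first show that regularity passes to all the intermediate spaces.

**Lemma 2.** *Let $p\in\Pi_k$ and $|j|\le J$. Around each node, of scale $\ell$, there is a ball of radius $\ell R^{-C}$ on which $\omega^{k,j}|p|\le R^C\|p\|_{k,j}$. Here $\omega^{k,j}$ is the weight of that node.*

*Proof.* Normalize $\|p\|_{k,j}=1$, and fix an original node $z_i$. Applying Definition 4 to $p^{m/k}$ gives
$$w_i^{k/m}|p(z)|\le\Gamma\sqrt M\max_lw_l^{k/m}|p(z_l)|\qquad\text{for }|z-z_i|\le\ell_i/\Gamma.$$
Hence $\omega_i^{k,j}|p|\le2^{|j|}\Gamma\sqrt M\le2^\nu$ on this ball.

Write $\omega_i^{k,j}p(z_i+r_i\zeta)=\sum_Ic_I\zeta^I$. Cauchy's estimate gives $|c_I|\le2^\nu4^{-|I|}$. With $B=\{0,\dots,\nu-1\}^d$, it follows that
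$$\sum_{I\notin B}2^{|I|}|c_I|\le C.$$
The discrete Fourier coefficients of the weighted satellite values have modulus at most one. They are the sums of the $c_I$ over residue classes modulo $\nu$. Thus $\sum_{I\in B}|c_I|\le\nu^d+C$.

The series is therefore bounded by $C\nu^d$ on the polydisc of radius $1+1/\nu$. In the original coordinates, this polydisc contains the balls of radius $r_i/\nu$ about $z_i$ and its satellites. $\square$

Next, every direction in $V_{2k,j}$ is correlated with some product.

**Lemma 3.** *For each unit vector $v\in V_{2k,j}$ there are integers $|j'|,|j''|\le J$ with $j'+j''=j$, and unit vectors $v'\in V_{k,j'}$ and $v''\in V_{k,j''}$, such that $|v^*(v'\odot v'')|\ge R^{-C}$.*

*Proof.* Let $v$ belong to the polynomial $p$. Take $F$ from Lemma 1 with $\beta=1/(2\log_2(2\sigma))$, so that $\sigma^{2\beta}\le2$.

Consider nodes $z,z'$ of scales $\ell,\ell'$, and let $\omega,\omega'$ be the square roots of their weights $\omega^{2k,j}$. Apply the mean value inequality to $|F|^2$ on the product of the balls from Lemma 2. That lemma bounds $|p|$ there, so (4) gives
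$$(\omega\omega')^2|F(z,z')|^2\le R^C\,\frac{\max(\ell,\ell')^{4d}}{(\ell\ell')^{2d}}.\tag{7}$$
The fraction is $1$ for nodes of the same type and $\sigma^{2d}$ otherwise.

With the weights $\omega$, the inner nodes and the outer nodes define two semidefinite Hermitian forms on $\Pi_k$ whose sum is definite. Choose a basis $e_\alpha$ orthogonal for both, with inner seminorms $a_\alpha$ and outer seminorms $b_\alpha$. Write
$$F(z,z')=\sum_{\alpha,\gamma}c_{\alpha\gamma}e_\alpha(z)e_\gamma(z').$$
Sum (7) over each of the four kinds of node pairs. For some $A=R^C$, every coefficient $c=c_{\alpha\gamma}$ then satisfies
$$|c|a_\alpha a_\gamma\le A,\qquad|c|b_\alpha b_\gamma\le A,\qquad X:=|c|b_\alpha a_\gamma\le A\sigma^d,\qquad X':=|c|a_\alpha b_\gamma\le A\sigma^d.$$

The first two bounds imply $XX'\le A^2$. Put $t=A/X$ if $X>A$, put $t=X'/A$ if $X'>A$, and put $t=1$ otherwise. In all cases $\sigma^{-d}\le t\le\sigma^d$, $tX\le A$ and $X'/t\le A$.

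Let $j'$ be an integer nearest to $j/2+\log_2t$, and let $j''=j-j'$. Both lie in $[-J,J]$, and
$$|c|\,\|e_\alpha\|_{k,j'}\|e_\gamma\|_{k,j''}\le|c|(a_\alpha+2tb_\alpha)(a_\gamma+2b_\gamma/t)\le9A.$$
Since $p(z)=F(z,z)$, the vector $v$ is a linear combination of at most $N_k^2$ admissible products of unit vectors, with coefficients of modulus at most $9A$. Taking the inner product with $v$ finishes the proof. $\square$

**Theorem 1.** *Let the system be $\Gamma$-regular, with $m$ a power of two. Suppose each $z_i$ is given with error $O(R^2u)\ell_i$, and each $w_i^{1/m}$ with relative error $O(R^2u)$. If $b\ge C\log(2m)\log R$, then with probability at least $1-\eta$, Algorithm 1 returns a matrix within $\eta$ of an orthonormal basis matrix of $V$. It uses $O(Mm^{2d}\log^{d+2}(\sigma R))$ operations.*

*Proof.* We begin with one call to $\operatorname{orth}$. Suppose $Y$ has singular values in $[R^{-C},R^C]$, and we hold an approximation with error $e$. By the backward error analysis of Householder QR [12, §19.3], there is an exact factorization $Y+E=\tilde Q\tilde R$ with $\|E\|\le R^C(e+u)$, and the computed factor is within $R^Cu$ of $\tilde Q$.

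Let $P$ project onto the range of $Y$. Then $(I-P)\tilde Q=(I-P)E\tilde R^{-1}$. If $e+u$ is a sufficiently small power of $1/R$, this has norm at most $R^C(e+u)$. Taking the polar factor of $P\tilde Q$ shows that the output is within $R^C(e+u)$ of an exact orthonormal basis of the range of $Y$.

It remains to bound the singular values at each step. The upper bounds are immediate.

*Step 1.* Let $p=c_0+c\cdot z$. On a ball from Lemma 2, $\sup|p|$ is within a factor $R^C$ of $|c_0|+\ell|c|$. Hence $\|p\|_{1,j}$ is within a factor $R^C$ of
$$|c_0|\max\omega^{1,j}+|c|\max\ell\,\omega^{1,j}.$$
This is the required bound for the scaled matrix.

*Step 2.* Condition on the earlier random numbers, and choose exact bases close to the computed ones. Let $Y$ be the sum in (6), formed exactly from these bases. Its $N=N_{2k}$ columns are independent random vectors in the $N$-dimensional space $V_{2k,j}$.

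Condition on all columns except $Y_l$, and take a unit $v\in V_{2k,j}$ orthogonal to them. By Lemma 3, one of the matrices $W=Q_{k,j'}^t\operatorname{diag}(\bar v)Q_{k,j''}$ has an entry with $|W_{\alpha\gamma}|\ge R^{-C}$. After conditioning on the other terms of the sum,
$$v^*Y_l=\xi^tW\xi'+\text{constant},$$
where $\xi,\xi'$ are independent uniform vectors.

Varying $\xi'_\gamma$ alone shows that $|(W\xi')_\alpha|\ge s|W_{\alpha\gamma}|$ except with probability $s$. Then varying $\xi_\alpha$ shows that $|v^*Y_l|\ge s^2|W_{\alpha\gamma}|$ except with a further probability $s$.

So, except with probability $2sN$, every column is at distance at least $s^2R^{-C}$ from the span of the others. The least singular value is then at least $s^2R^{-C}/\sqrt N$. There are at most $R^C$ calls, so $s=R^{-C}$ makes the total failure probability at most $\eta$.

*Step 3.* Definition 4 bounds the satellite values, giving $\|p\|_{m,0}\le R^C\|p\|_w$. The remaining rows therefore have least singular value at least $R^{-C}$.

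The errors in forming each matrix are at most $R^C$ times the sum of $u$ and the preceding errors. There are $\log_2m+2$ levels, so the final error is at most $R^{C\log(2m)}u\le\eta$. Level $k$ takes $O(J^2\nu^dMk^{2d})$ operations, and these costs sum geometrically. $\square$

## 5 Turning the regularizer into data

We now reduce RLS to Theorem 1. The first lemma is a finite form of the fact that fine lattices give nearly tight frames in Bargmann space [5].

**Lemma 4.** *Let $0<\eta\le\frac12$, $h^{-2}=C\log(1/\eta)$ and $r^2=C(m+\log(1/\eta))$, with $C$ sufficiently large. Let $Z$ consist of the points $\zeta\in h(\mathbb Z+\mathrm i\mathbb Z)^d$ with $|\zeta|\le r$. For all $p\in\Pi_m$,*
$$\Big|(h^2/\pi)^d\sum_{\zeta\in Z}|p(\sigma\zeta)|^2e^{-|\zeta|^2}-\|p\|_\sigma^2\Big|\le\eta\|p\|_\sigma^2.$$

*Proof.* By scaling, take $\sigma=1$ and $\|p\|_\sigma=1$. Poisson summation expresses the normalized sum over the whole lattice as a sum of Bargmann inner products,
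$$\sum_\gamma\langle e^{\gamma\cdot\zeta}p,\;e^{-\gamma\cdot\zeta}p\rangle,\qquad\gamma\in(\pi/h)(\mathbb Z+\mathrm i\mathbb Z)^d.$$
The adjoint of multiplication by $e^{-\gamma\cdot\zeta}$ is translation by $-\bar\gamma$. A change of variables shows that $e^{\gamma\cdot(\zeta-\bar\gamma)}p(\zeta-\bar\gamma)$ has norm $e^{-|\gamma|^2/2}$. The terms with $\gamma\neq0$ thus contribute at most $\eta/2$.

Moreover $|p(\zeta)|^2\le\sum_{c\le m}|\zeta|^{2c}/c!\le2^me^{|\zeta|^2/2}$. The points with $|\zeta|>r$ therefore contribute at most $C2^me^{-r^2/4}\le\eta/2$. $\square$

The perturbation enters only through the next lemma, an elementary relative of an anticoncentration inequality of Kane [13].

**Lemma 5.** *Let $p\in\Pi_m$, let $a\ge1$, and let $x$ be uniform on a real axis-parallel cube of half-side $\delta$. Except with probability $dN_mm^2/(a\delta)$, we have $|\partial^Ip(x)|\le a^{|I|}|p(x)|$ for all $I$. In that case $|p(z)|\le e|p(x)|$ for all complex $z$ with $|z-x|\le1/(a\sqrt d)$.*

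*Proof.* For a nonzero univariate polynomial $q$ of degree at most $m$, the inequality $|q'|>a|q|$ can hold only within $m/a$ of a root. This has probability at most $m^2/(a\delta)$. For $q=0$ it never holds. Apply this along each coordinate to each of the $N_m$ derivatives of $p$. The last claim follows from Taylor's formula. $\square$

**Lemma 6.** *For $\delta$-perturbed data, with probability at least $1-\epsilon$,*
$$K\succeq\mu_\epsilon I,\qquad\mu_\epsilon=\exp\big(-Cn^{1/d}\log(n\sigma/\delta\epsilon)\big).$$

*Proof.* Let $k=\lceil dn^{1/d}\rceil$, so that $N_k>n$. For each $i$ choose a real $p_i\in\Pi_k$, depending only on the other points, which vanishes at those points and has $\|p_i\|_\sigma=1$.

Apply Lemma 5 to each $p_i$ with $a=ndN_kk^2/(\delta\epsilon)$. Taylor expansion about $x_i$ gives $|\partial^Ip_i(0)|\le e^da^k|p_i(x_i)|$. By Definition 3, $1\le e^{3d}(a\sigma)^{2k}p_i(x_i)^2$.

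For a unit vector $c\in\mathbb R^n$, choose $i$ with $c_i^2\ge1/n$. Then
$$c^tKc\ge c^tK_kc\ge\Big(\sum_jc_jg(x_j)p_i(x_j)\Big)^2\ge\frac{e^{-3d-1}}{n(a\sigma)^{2k}}.\qquad\square$$

The main result of this section turns rough values of the leave-one-out variances into an accurate inverse.

**Theorem 2.** *Let the data be $\delta$-perturbed. Fix $\sigma\ge1$, $\lambda\in[0,1]$ and $\Lambda\ge1$, and put $L=\log(n\sigma\Lambda/\delta\epsilon)$. The pass described below takes numbers $t_i$, which may depend on the data. It uses $O(n^3L^{5d+2})$ operations with*
$$b=O\big(\log(nL)\,\log(n\Lambda L/\delta\epsilon)\big).$$
*Except with probability $\epsilon$, it returns an $\epsilon$-inverse at $\lambda$ whenever $s_i^2/\Lambda\le t_i\le s_i^2$ for all $i$.*

**The pass.** Put $\epsilon_1=\epsilon/20$, $\eta=\epsilon_1^2/(n\Lambda)$ and $\rho=\max(n\lambda,\epsilon_1\mu_{\epsilon_1})$. Let $m$ be the least power of two for which the bound in (3) is at most $\epsilon_1\rho$. Set
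$$\rho_i=\rho+\epsilon_1t_i/n,\qquad D=\operatorname{diag}(\rho_i).$$
Run Algorithm 1 with accuracy $\eta$, and with the $\Gamma$ found below, on these nodes:

- inner nodes $x_i$, with weights $g(x_i)/\sqrt{\rho_i}$;
- outer nodes $\sigma\zeta$, $\zeta\in Z$, with weights $(h^2/\pi)^{d/2}e^{-|\zeta|^2/2}$, as in Lemma 4.

If $Q$ consists of the inner rows of the output, return
$$\hat G=D^{-1/2}(I-\operatorname{Re}QQ^*)D^{-1/2}.$$

*Proof.* We work on the event $K\succeq\mu_{\epsilon_1}I$, and write $A=K+n\lambda I$.

*The modified system is close to the original.* By (2), (3) and the choice of $\rho$,
$$(1-\epsilon_1)A\preceq K_m+\rho I\preceq K_m+D\preceq(1+2\epsilon_1)A.\tag{8}$$
Thus $G'=(K_m+D)^{-1}$ satisfies $-2\epsilon_1G\preceq G'-G\preceq2\epsilon_1G$, so it is a $2\epsilon_1$-inverse. Using also $G'\preceq D^{-1}$, we get
$$\epsilon_1s_i^2/(n\Lambda)\le\rho_i\le2s_i^2.\tag{9}$$

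*The outer nodes are regular.* Lemma 4 gives $\|p\|_\sigma^2\le2\|p\|_w^2$, and $|p(\sigma\zeta')|\le e^{|\zeta'|^2/2}\|p\|_\sigma$. If $\zeta\in Z$ and $|\zeta'-\zeta|\le1/r$, then $|\zeta'|^2\le|\zeta|^2+3$. Definition 4 therefore holds at these nodes for $\Gamma\ge r+7$.

*The inner nodes are regular.* Fix $i$, and let $\Phi_{-i}$ be $\Phi$ without row $i$. Define vectors of polynomials
$$U(z)=(\Phi_{-i}\Phi_{-i}^t+\rho I)^{-1}\Phi_{-i}\phi(z),\qquad P(z)=\phi(z)-\Phi_{-i}^tU(z).$$
They depend on neither $x_i$ nor the numbers $t_j$. For $p=c^t\phi$ we have $|c|=\|p\|_\sigma$ and
$$p(z)=c^tP(z)+\sum_{j\ne i}U_j(z)\,g(x_j)p(x_j).\tag{10}$$

With $\tilde G=(K_m+\rho I)^{-1}$, block inversion gives
$$g(x_i)U_j(x_i)=-\frac{\tilde G_{ij}}{\tilde G_{ii}},\qquad g(x_i)^2\big(|P(x_i)|^2+\rho|U(x_i)|^2\big)+\rho=\frac1{\tilde G_{ii}}.$$
By (8) and $\tilde G_{ij}^2\le\tilde G_{ii}\tilde G_{jj}$, it follows that
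$$|U_j(x_i)|\le Cs_i/s_j,\qquad|P(x_i)|\le Cs_i.$$

For each $i$, condition on the other points and apply Lemma 5 to every component of $U$ and $P$, with
$$a=n(n+N_m)\,dN_mm^2/(\delta\epsilon_1).$$
Except with total probability $\epsilon_1$, the last two bounds persist, up to a factor $e$, on the complex balls $|z-x_i|\le1/(a\sqrt d)$. On such a ball, (10) and the upper bound in (9) give
$$|p(z)|\le Cs_i\Big(\|p\|_\sigma+\sum_{j\ne i}\frac{g(x_j)|p(x_j)|}{s_j}\Big)\le C\sqrt n\,s_i\|p\|_w.$$
The lower bound in (9) then gives $w_i|p(z)|\le Cn\sqrt{\Lambda/\epsilon_1}\,\|p\|_w$. The system is therefore $\Gamma$-regular for
$$\Gamma=C\big(r+a+n\sqrt{\Lambda/\epsilon_1}\big).$$

*The output is accurate.* In the basis $\phi$, weighted evaluation at the inner nodes is the matrix $E=D^{-1/2}\Phi$. At the outer nodes it is a matrix $B$ with $\|B^*B-I\|\le\eta$. The inner block of the orthogonal projector onto $V$ is $E(E^*E+B^*B)^{-1}E^*$. This is within $2\eta$ of
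$$E(E^*E+I)^{-1}E^*=I-D^{1/2}G'D^{1/2}.$$

The nodes and the $m$th roots of the weights are computed from their formulas as accurately as Theorem 1 requires. By that theorem, the computed $I-\operatorname{Re}QQ^*$ is within $6\eta$ of $D^{1/2}G'D^{1/2}$, except with probability $\eta$. By (9), and allowing for the final scaling, $|\hat G_{ij}-G'_{ij}|\le7\epsilon_1/(s_is_j)$. Hence $\hat G$ is an $\epsilon$-inverse. The failure probabilities total at most $3\epsilon_1$.

*Cost.* Since $\rho\ge\epsilon_1\mu_{\epsilon_1}$, we have $m=O(n^{1/d}L)$ and $M=n+O((r/h)^{2d})=O(nL^{2d})$. Thus $\log R=O(\log(n\Lambda L/\delta\epsilon))$ and $\log(\sigma R)=O(L)$. Theorem 1 gives the stated bounds. $\square$

The fitted values are $Hy$, where $H=I-n\lambda G$, and the leverages are $H_{ii}=1-n\lambda/s_i^2$. If all leverages are at most $1-1/\Lambda$, then $t_i=n\lambda$ is admissible, and a single pass suffices.

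## 6 Sweeping $\lambda$

In general, each pass supplies the variances for the next. Errors do not accumulate, because a pass needs its variances only to within a constant factor.

**Theorem 3.** *Let $d$ be fixed, let the data be $\delta$-perturbed, and fix $\sigma\ge1$ and $\lambda\in[0,1]$. Put $L=\log(n\sigma/\delta\epsilon)$. With probability at least $1-\epsilon$, a sequence of*
$$O\big(\min\{\log(2/\lambda),\;n^{1/d}L\}\big)$$
*passes, at parameters $1,\frac12,\frac14,\dots$ and finally $\lambda$, returns an $\epsilon$-inverse at each of these parameters. Each pass takes $O(n^3L^{5d+2})$ operations, and*
$$b=O\Big(\log^2\frac{n\log2\sigma}{\delta\epsilon}\Big)$$
*bits suffice throughout.*

*Proof.* Work on the event $K\succeq\mu I$, where $\mu=\mu_{\epsilon/2}$. Let $q\ge0$ be the least integer with $2^{-q}\le\max(\lambda,\mu/(2n))$. Put $\lambda_l=2^{-l}$ for $l<q$, and $\lambda_q=\lambda$. Then
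$$\tfrac12(K+n\lambda_lI)\preceq K+n\lambda_{l+1}I\preceq K+n\lambda_lI.$$
At the last step, this holds because either $\lambda\ge\lambda_{q-1}/2$ or $n\lambda_{q-1}\le\mu$. Each step therefore multiplies $s_i^2$ by a factor in $[\frac12,1]$.

Use Theorem 2 with $\Lambda=5$ and accuracy $\epsilon/(2q+2)\le\frac14$. At parameter $1$ we have $n\le s_i^2\le n+1$, so $t_i=n$ is admissible. After a successful pass, $t_i=1/(4\hat G_{ii})$ lies in $[s_i^2/5,\,s_i^2/3]$, so it is admissible for the next pass.

A union bound gives the stated probability. The bound on $q$ follows from its definition and Lemma 6. Finally, $\log(nL/\delta\epsilon)=O(\log(n\log(2\sigma)/\delta\epsilon))$. $\square$

**Corollary 1.** *An $\epsilon$-inverse gives every entry of $H$ to within $\epsilon$. It gives the coefficient of $y_j$ in the leave-one-out prediction at $x_i$ to within $4\epsilon s_i/s_j$.*

*Proof.* The first claim follows from $n\lambda\le s_is_j$. The coefficient in the second is $-G_{ij}/G_{ii}$, whose modulus is at most $s_i/s_j$. Replacing $G$ by $\hat G$ changes it by at most $2\epsilon(1-\epsilon)^{-1}s_i/s_j$. $\square$

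To predict at a perturbed test point, adjoin it to the data, keeping the ridge $n\lambda$ unchanged. Its leave-one-out coefficients are exactly the point affinities $(K+n\lambda I)^{-1}k$ of [17].

## 7 Discussion

Some backward error is unavoidable at this precision. Take three distinct collinear points in the plane and $\lambda=\sigma^{-3}$. The matrix $K_1$ has rank two, so by (3) one eigenvalue of $H$ tends to zero. Now move one point off the line by $\sigma^{-1/4}$. The least eigenvalue of $K_1$ has order $\sigma^{-5/2}$, and $H$ tends to the identity. An accurate answer for unperturbed data can thus depend on order $\log\sigma$ bits of the input.

The gain in word length is not always a gain in total work. When one pass suffices and $\sigma$, $\Lambda$, $1/\delta$ and $1/\epsilon$ are polynomial in $n$, the cost is $n^3\operatorname{polylog}n$ bit operations, however small $\lambda$ is. The full sweep can take order $n^{1/d}L$ passes, and its bit complexity is then no better than that of a direct method in extended precision. Its advantage is that all computations are ordinary matrix operations on short words. A fast way to estimate the $s_i$ within polynomial factors would remove the extra passes.

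We have not implemented the algorithm, and the constants are too large to certify any particular computation in IEEE double precision. The proof also requires fixed dimension and $\sigma\ge1$. One of the two logarithmic factors in the precision comes from multiplying the error bounds of successive degree doublings. We do not know whether a single logarithm suffices.
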